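# Fast Universal Equilibria and Constant Price of Stability for Group Testing with Selfish Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In group testing with selfish agents, $k$ out of $n$ agents are active, and each may join or leave queries in order to be revealed sooner. Chionas, Kowalski and Krysta constructed an adversarial equilibrium (AE) with revealing time $O(k\log(2n/k))$ when $k$ is known, and derived a price of stability of $O(\log k)$. For unknown $k$ they obtained time $O(n^{k-1})$ and stated an $\Omega(n)$ lower bound.

We strengthen their main theorem in two ways. First, knowledge of $k$ is unnecessary: one explicit algorithm is an AE for every $k$ and has revealing time $O(k\log(2n/k))$. In particular, the $\Omega(n)$ lower bound is false as stated. Second, suppose that $k$ is known and that an agent is revealed only when its id is returned, as in contention resolution. Then any algorithm with time $T$ can be turned into an AE with time $5T+O(k+\log n)$, so the price of stability is bounded by an absolute constant.

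## 1 Introduction

*Combinatorial Group Testing (CGT)* asks for a hidden set $K\subseteq[n]$ to be identified from coarse information about its intersections with chosen queries. We consider the feedback that reports an empty intersection, a collision, or the id of a unique element. This feedback also describes a multiple-access channel with collision detection.

Chionas, Kowalski and Krysta [CKK23] let each element of $K$ decide for itself whether to take part in a query. An algorithm is an *adversarial equilibrium* if any unilateral deviation that helps an agent on one hidden set hurts it on another. Their paper leaves two gaps open. One is a factor $O(\log k)$ between their equilibrium and the best non-strategic algorithm. The other is the much larger gap between known and unknown $k$. We close the second gap, and we close the first in the contention resolution form of the game.

**Closest related work.** Without incentives, the tree algorithm [Cap79, Hay78] isolates all active agents in $O(k\log(2n/k))$ rounds. Greenberg and Winograd [GW85] proved the classical lower bound for this task. Fiat, Mansour and Nadav [FMN07] studied randomized contention resolution with selfish players, using persistent transmission as a threat. Adversarial equilibria were introduced for non-adaptive algorithms in [CCKK23]. To our knowledge, the bounds of [CKK23] are the best available for adaptive equilibria.

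We borrow tree search and grim-trigger punishment from these works. We also add a known active agent to a query in order to test a set for emptiness. This device is the Echo procedure of Kowalski and Pelc [KP04]. A selected agent also blocks the channel in algorithm `BB_GR` of [CKK23].

**Technical contributions.** We distinguish two ways of being revealed. Under *deductive* revealing, which is Definition 1 of [CKK23], it suffices that the feedback implies that the agent is active. Under *direct* revealing, used in their contention resolution games, the agent must be alone in a query. Let $\mathrm{OPT}(n,k)$ be the optimal worst-case time for direct revealing without incentive constraints.

| Size $k$ | Revealing | [CKK23] | This paper |
|---|---|---|---|
| known | direct | $O(k\log(2n/k))$; price of stability $O(\log k)$ | $5\,\mathrm{OPT}+O(k+\log n)$; price of stability $O(1)$ (Thm. 3.1) |
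| unknown | deductive | $O(n^{k-1})$; $\Omega(n)$ claimed | $O(k\log(2n/k))$ (Thm. 4.1) |
| unknown | direct | $\Omega(n)$ claimed | $O(k\log n)$ (Thm. 4.2) |

*Table 1: Maximum revealing times of equilibria. Logarithms are binary.*

For known $k$, every selection is followed by a short deterministic "lottery", which each remaining agent wins on some hidden set. An agent that forges a collision loses this chance.

For unknown $k$, the first selected agent stays in the subsequent queries, so that nobody can gain by slipping into an empty one. This is also why the lower bound [CKK23, Theorem 4.1] fails. Its proof, through sub-cases (a) and (b) of their Lemma 2, assumes that a selected agent is absent from the following queries. The model does not require this, and `BB_GR` itself does not satisfy it.

## 2 The model and preliminaries

The hidden set, or *configuration*, is $K\subseteq[n]$ with $|K|=k\ge2$. The feedback to a query $Q$ is:

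- $\emptyset$ if $Q\cap K=\emptyset$;
- the id $j$ if $Q\cap K=\{j\}$, in which case $j$ is *selected*;
- $\perp$ if $|Q\cap K|\ge2$.

An algorithm assigns a query to every finite feedback history. A run is *honest* if all agents follow the algorithm. As in [CKK23], queries may contain agents that were selected earlier.

For a history $\phi$, let $\mathcal K_\phi$ be the family of $k$-sets whose honest run begins with $\phi$. We call $\phi$ *valid* if $\mathcal K_\phi\neq\emptyset$. An id is *cleared* once it has been in a prescribed query whose feedback was $\emptyset$ or a different id. A cleared id belongs to no member of $\mathcal K_\phi$. An active agent that follows the algorithm is never cleared.

**Definition 1.** A history $\phi$ reveals $i$ *directly* if $i$ is selected in it. It reveals $i$ *deductively* if $i$ is selected in it, or if $\phi$ is valid and every member of $\mathcal K_\phi$ contains $i$. The *revealing time* of $i$ is the length of the shortest prefix of the run that reveals $i$.

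Thus nothing is deduced from an invalid history. The proof of [CKK23, Lemma 4] uses the same convention.

### 2.1 The game

A strategy of agent $i$ decides, for each history, whether $i$ takes part in the next query. It *flips* at $\phi$ if it disagrees with the algorithm there. A flip is a *withdrawal* if $i$ belongs to the prescribed query, and an *intrusion* otherwise.

Suppose that all other agents follow the algorithm. A configuration $K\ni i$ is *improving* if the strategy makes the revealing time of $i$ smaller than in the honest run, and *worsening* if it makes it larger. The algorithm is an *$(n,k)$-AE* if every strategy with an improving $k$-set also has a worsening $k$-set. It is a *universal $n$-AE* if it is an $(n,k)$-AE for every $2\le k\le n$.

The *price of stability* is the least maximum revealing time of an AE divided by that of an arbitrary algorithm.

### 2.2 Preliminaries

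**Idling and jamming.** An *idle round* asks the query $[n]$. To *jam* is to idle forever. Since $k\ge2$, a lone deviator is never selected in an idle round. All infinite repetitions below may be cut off after the largest honest revealing time.

**First deviations.** A history $\phi$ is *critical* for $i$ if it does not reveal $i$ and a flip by $i$ changes the next feedback on some $K\in\mathcal K_\phi$ containing $i$. A *first deviation* of a strategy is a critical history at which it flips, such that it flips at no critical proper prefix.

**Lemma 1.** *Let $\phi$ be valid and not reveal $i$. Suppose that a strategy of $i$ flips at no critical proper prefix of $\phi$. Then its run on every $K\in\mathcal K_\phi$ containing $i$ begins with $\phi$. A strategy without first deviations changes no revealing time of $i$.*

*Proof.* At each proper prefix, either the strategy does not flip or the flip leaves the feedback on $K$ unchanged. The first claim follows by induction. The same induction, continued through the round in which $i$ is honestly revealed, gives the second. ∎

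To show that a strategy with first deviation $\phi$ has a worsening configuration, we may therefore choose any $K\in\mathcal K_\phi$ containing $i$ and compare the two continuations from $\phi$.

## 3 Order-optimal equilibrium with known size $k$

In this section revealing is direct. We fix an algorithm $A$ with maximum revealing time $T$ and construct an algorithm `Sim_Lottery`$(A)$. All arbitrary choices are made by a fixed public rule.

Write $\mathcal K$ for the family compatible with the current history. **The algorithm jams whenever $\mathcal K$ becomes empty.** An agent is *pending* if it has not been selected and belongs to some member of $\mathcal K$.

**Sweeping.** A set $I$ of pending agents is *independent* if $|K\cap I|\le1$ for all $K\in\mathcal K$. Procedure `Sweep` asks inclusion-maximal independent sets until nobody is pending, and then ends the whole algorithm.

Put $d=\lceil\log n\rceil$. If $n<5k+8d$, we only run `Sweep`. Assume from now on that $n\ge5k+8d$, and for the moment that $k\ge6$.

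**Setup.** The setup finds a small block $R$ that contains an active agent, while learning nothing about positions inside $R$.

Fix disjoint sets $W_1,W_2,D$ of sizes $4d,4d,k$. Let $W$ be their union and let $M=[n]\setminus W$. Partition $M$ into $2^H$ blocks of sizes between $2k$ and $4k$, where $1\le H\le d$. The blocks are the leaves of a complete binary tree, and a node is identified with the union of the blocks below it. For each $p\in\{1,\dots,H\}$ and $\beta\in\{\text{left},\text{right}\}$, reserve two ids of $W_1$ and two ids of $W_2$ as *tokens* for $(p,\beta)$, with no id used twice.

> **Algorithm 1: `Setup`**
>
> **S1.** Ask $M$. If the feedback is $\perp$, idle for $|W|$ rounds. Otherwise run `Sweep`.
>
> **S2.** Start at the root, without a guard. For $p=1,\dots,H$, ask the left child of the current node, together with the guard if there is one. Move left on $\perp$ and right otherwise, and record the direction as $\beta_p$. The first agent selected, if any, becomes the *guard*. Let $R$ be the block reached.
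>
> **S3.** A token *matches* if it is a token for some $(p,\beta_p)$. Ask $W_1$, and idle for 5 rounds unless the feedback is a matching token. Then ask $W_2$, and idle for 9 rounds unless the feedback is a matching token.

After the setup, let $O$ be the current set of pending agents outside $R$, and let $\mathcal G=\{K\setminus R:K\in\mathcal K\}$.

**Refined queries.** A *refinement* of $Q\subseteq O$ is a set $P\subseteq O$ with two properties.

- **(a)** On each $K\in\mathcal K$, the queries $P$ and $Q$ have the same feedback, unless $|K\cap P|=1$ and $|K\cap Q|\ne1$.
- **(b)** If a pending agent belongs to $P$, or to a member of $\mathcal K$ disjoint from $P$, then it belongs to some $K\in\mathcal K$ with $|K\cap P|=1$.

Lemma 6 shows that refinements exist. Procedure `Ask`$(Q)$ asks a refinement of $Q$. On $\perp$ it idles for 4 rounds, and on a selection it calls `Lottery`.

> **Algorithm 2: `Lottery`**
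>
> **L1.** If $O=\emptyset$, let $G$ be the only member of $\mathcal G$ and go to L3. Otherwise take an inclusion-minimal subfamily $G_1,\dots,G_m$ of $\mathcal G$ covering $O$. For each $a$, choose $e_a\in G_a\cap O$ lying in no other $G_b$. Ask $\{e_1,\dots,e_m\}$. On $\emptyset$, return. On $\perp$, idle for 4 rounds and return. On $e_a$, set $G=G_a$.
>
> **L2.** Let $V=O\setminus G$ and ask $V\cup\{e_a\}$. On $\perp$, idle for 4 rounds, call `Ask`$(V)$ and return.
>
> **L3.** Extend $G$ by ids of $R$ to a set $B$ of size $k-1$. Give the members of $B$ distinct *names* in $R\setminus B$. Since $|R\setminus B|\ge k+1$, some id of $R\setminus B$ is not a name. Ask $R\setminus B$. If the feedback is the name of a pending agent $x$, run `Sweep` with $x$ in its first query. Otherwise idle for 4 rounds and run `Sweep`.

We prescribe the cover in one case. Suppose that the setup produced a guard $g$ and that S3 selected two agents $w_1,w_2$. Fix a $(k-4)$-subset $D^*$ of $D$. The first call of `Lottery` then uses the minimal cover consisting of
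$$G^*=\{g,w_1,w_2\}\cup D^*\qquad\text{and}\qquad \{g,w_1,w_2,x\}\quad(x\in O\setminus D^*).$$

> **Algorithm 3: `Sim_Lottery`$(A)$**
>
> 1. Run `Setup` and then `Lottery`. Let $\sigma$ be the empty history.
> 2. While $|O|>k$: let $Q$ be the query of $A$ at $\sigma$, and call `Ask`$(Q\cap O)$. If its refined query returned $\emptyset$ or $\perp$, append to $\sigma$ the feedback of $Q$ on $K\setminus R$.
> 3. Run `Sweep`.

The appended feedback is publicly known. Indeed, $K\setminus R$ consists of the selected agents and $K\cap O$, and property (a) gives the feedback of $Q\cap O$.

**Small $k$.** For $k\le5$, put $R=\emptyset$ and omit the two calls in line 1. In this case `Lottery` just asks maximal independent sets until the feedback is $\emptyset$ or nobody is pending.

**Theorem 3.1.** *For all $2\le k\le n$, under direct revealing, `Sim_Lottery`$(A)$ is an $(n,k)$-AE with maximum revealing time at most $5T+O(k+\log n)$. Consequently some $(n,k)$-AE has maximum revealing time $O(\mathrm{OPT}(n,k))$, and the price of stability is $O(1)$.*

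The proof is in Section 5.

## 4 Equilibria for unknown size $k$

Fix a binary tree of depth $d=\lceil\log n\rceil$ whose leaves are the ids in increasing order and whose internal nodes have two children. A node is identified with its set of leaves.

### 4.1 Electing a guard

> **Algorithm 4: `Elect`**
>
> Start at the root and repeatedly ask the left child $L$ of the current node. Move left on $\perp$ and right on $\emptyset$. If the current node becomes a leaf, jam.
>
> When an agent $g$ is selected, stop. Call $g$ the *guard*, let $S_0$ be the right sibling of $L$, and let $C$ be the set of ids to the right of $L$.

During `Elect`, a set is compatible exactly when it avoids the cleared ids and has at least two members in the current node. Hence an honest run elects a guard within $d$ rounds. At that point a set $K$ is compatible exactly when $g\in K\subseteq C\cup\{g\}$ and $K$ meets $S_0$.

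**Lemma 2.** *Under either revealing rule, a strategy with a first deviation that is an intrusion during `Elect` has a worsening configuration.*

*Proof.* Let $\phi$ be the first deviation, $L$ its query and $i\notin L$ the deviator. Some $K\in\mathcal K_\phi$ containing $i$ has $|K\cap L|\le1$. If $K\cap L=\emptyset$, then $K$ has two members in the sibling of $L$, and we move one of them, other than $i$, into $L$. So we may assume $|K\cap L|=1$. Then $K_j=(K\setminus L)\cup\{j\}$ lies in $\mathcal K_\phi$ for every $j\in L$.

The intrusion produces $\perp$, and the search enters $L$. Extend this history as follows. Whenever the strategy of $i$ joins the next query, append $\perp$ and move left. Otherwise append $\emptyset$ and move right. Let $j$ be the leaf reached. Agent $j$ belongs to exactly those of these queries that $i$ joins, so this is the actual run on $K_j$. Nobody is selected in it, and it ends with an invalid history and jamming.

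Nor is $i$ deduced on the way. While the current node is not a leaf, it contains an id $y\ne j$. The $k$-set $(K_j\setminus\{i\})\cup\{y\}$ is then compatible and avoids $i$. So $i$ is never revealed on $K_j$. ∎

### 4.2 Equilibrium algorithm for deductive revealing

> **Algorithm 5: `Guard_Search`**
>
> Run `Elect` and visit the root. To *visit* a node $v$, ask $(v\cap C)\cup\{g\}$. If the feedback is $\perp$ and $v$ is internal, visit its left child and then its right child. After the traversal, ask $\{g\}$ forever.

Call a node *marked* if it is $S_0$ or its visit returned $\perp$. Let $U$ be the set of uncleared ids. During the traversal, a set $K'$ is compatible exactly when
$$g\in K'\subseteq U\quad\text{and}\quad K'\cap v\cap C\ne\emptyset\ \text{ for every marked }v.\tag{1}$$

**Lemma 3.** *In an honest run, every active agent is revealed within $2k\log(n/k)+6k+d+1$ rounds.*

*Proof.* The leaf of every active agent other than $g$ becomes marked, which reveals the agent by (1). At depth $t$, at most $\min\{2^t,k\}$ visits return $\perp$. The number of visits is therefore at most
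$$1+2\sum_{t<d}\min\{2^t,k\}\le1+2\bigl(2k+k(\log(n/k)+1)\bigr).$$
Add $d$ rounds for `Elect`. ∎

**Lemma 4.** *Suppose that, on $K\ni i$, a strategy of $i$ leaves the feedback of `Elect` unchanged. Then $K$ is not improving.*

*Proof.* We may assume that $i$ is revealed, and that this happens after `Elect`. Let $\phi$ be the shortest prefix of the run that reveals $i$. The guard is in every query after `Elect`, so $i$ is not selected. Hence $\phi$ is valid and all members of $\mathcal K_\phi$ contain $i$. The final queries $\{g\}$ add no information to a valid history, so $\phi$ ends with the visit of some node $v^*$.

Agent $i$ is not cleared, and neither is any other active agent. Thus $K\subseteq U$. In particular, each visit that returned $g$ was to a node disjoint from $K\cap C$. If every marked node meets $K\cap C$, then $\phi$ is also the honest history of $K$, and we are done.

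Otherwise some marked node misses $K\cap C$. By validity it contains an id of $U\cap C$, so $|U|\ge k+1$. We claim that
$$U\cap C\cap w=\{i\}\quad\text{for some marked node }w.\tag{2}$$
Suppose not. The inclusion-minimal marked nodes are disjoint, and by validity and (1) there are at most $k-1$ of them. From each choose an id of $(U\cap C)\setminus\{i\}$. Add $g$, and complete the result to a $k$-subset of $U\setminus\{i\}$. This set satisfies (1) and avoids $i$, a contradiction.

Now consider the honest visits to the nodes up to $v^*$ in preorder. All of them also occur in $\phi$, because in $\phi$ every visited node meeting $K\cap C$ returned $\perp$. So the honest run completes them by time $|\phi|$.

If a node returned $g$ in $\phi$, then it misses $K\cap C$, so it or an ancestor returns $g$ in these honest visits. The honest run has therefore cleared every id outside $U$. It has also marked $w$, since $i\in w\cap C$. By (1) and (2), it reveals $i$ by time $|\phi|$. ∎

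**Theorem 4.1.** *Under deductive revealing, `Guard_Search` is a universal $n$-AE. For every $2\le k\le n$, its maximum revealing time is $O(k\log(2n/k))$.*

*Proof.* The time bound follows from Lemma 3, since $\log n\le\log(n/k)+k$. Fix $k$ and a strategy of $i$. If it has no first deviation during `Elect`, then by Lemmas 1 and 4 it has no improving configuration. If it has one that is an intrusion, apply Lemma 2.

It remains to consider a withdrawal from a query $L$ of `Elect`. Take a compatible $K\ni i$ on which the feedback changes. If $K\cap L=\{i\}$, then $i$ forgoes being selected in this round and is cleared instead. If $K\cap L=\{i,j\}$, then $i$ is cleared and $j$ becomes the guard, so $i$ is never deduced or selected. In both cases $K$ is worsening. ∎

The same proofs apply if deductions must be made without knowing $k$, that is, over all compatible sets of size at least two. For (2), one then uses the set $U\setminus\{i\}$.

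### 4.3 Equilibrium algorithm for direct revealing

The failure of the $\Omega(n)$ bound does not depend on deduction.

> **Algorithm 6: `Guard_Select`**
>
> Run `Elect`, and repeat the following.
>
> 1. If $C=\emptyset$, jam.
> 2. Run a binary search on $C$: ask the left half of the current interval together with $g$, and keep that half on $\perp$ and the right half otherwise. Pad the search to exactly $d$ rounds with queries $\{g\}$, ignoring their feedback. Let $x$ be its endpoint.
> 3. Ask $\{x\}$; call this round a *slot*. If the feedback is $x$, delete from $C$ all ids up to and including $x$. Otherwise jam.

**Theorem 4.2.** *Under direct revealing, `Guard_Select` is a universal $n$-AE with maximum revealing time at most $k(d+1)$.*

*Proof.* Each honest iteration selects $\min(K\cap C)$, which gives the time bound. Fix $k$ and a strategy of $i$.

Suppose that the strategy has a first deviation during `Elect`. Intrusions are covered by Lemma 2. A withdrawal from $L$ is worsening on any compatible set in which $i$ is alone in $L$. So let $K\cap L=\{i,j\}$. If some id to the right of $L$ is not in $K$, replacing $j$ by the leftmost such id gives a compatible set of that kind. Otherwise the withdrawal makes $j$ the guard and $C\subseteq K\setminus\{i\}$. Every later query then contains an active agent other than $i$, and $K$ is worsening.

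Now suppose that there is no first deviation during `Elect`, and let $K$ be improving. Then $i$ is selected in a slot preceding its honest slot. In an iteration with $x_0=\min(K\cap C)\ne i$, the endpoint is at most $x_0$, because $x_0$ follows the algorithm. Every earlier slot returned its own endpoint, so by induction those slots selected the same agents as in the honest run. In the iteration that selects $i$, the endpoint $x$ therefore satisfies $x<x_0\ne i$ and $x\notin K$.

Let $K'=(K\setminus\{x_0\})\cup\{x\}$. It meets $S_0$, since $S_0$ is an initial segment of the original $C$. By Lemma 1 it yields the same run of `Elect` as $K$. It also yields the same subsequent feedback before the slot in question:

- A search query that returned $\perp$ contains $g$ and the endpoint of its search, and both lie in $K'\setminus\{i\}$.
- A search query that returned $g$ does not contain $x$, so it still returns $g$.
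- The earlier slots and the padding queries contain neither $x$ nor $x_0$.

Thus $i$ joins the same slot on $K'$ and collides with $x$. The algorithm jams, so $K'$ is worsening. ∎

## 5 Analysis of Algorithm `Sim_Lottery` – Proof of Theorem 3.1

When following a deviating run, we may ignore the possibility that it becomes invalid while the deviator is still unselected. The algorithm would then jam, and the configuration would be worsening.

During S2, the compatible $k$-sets are those that avoid the cleared ids and satisfy the following condition. Without a guard, they have at least two members in the current node. With a guard, they contain it and meet the current node.

It follows that, from the end of the setup until L3 or `Sweep`, every $K\in\mathcal K$ meets $R$ and no member of $R$ has been selected. Moreover, every query asked so far contains $R$ or is disjoint from it. Hence, in this period,
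$$G\in\mathcal G,\ X\subseteq R,\ |X|=k-|G|\quad\Longrightarrow\quad X\neq\emptyset\ \text{ and }\ G\cup X\in\mathcal K.\tag{3}$$

**Lemma 5.** *Let $I$ be a maximal independent set. Every pending agent lies in some $K\in\mathcal K$ with $|K\cap I|=1$. A first deviation at the query $I$, or at an idle round, has a worsening configuration. An honest `Sweep` lasts at most as many rounds as there are pending agents.*

*Proof.* The first claim follows from independence for members of $I$, and from maximality for other agents. On such a $K$, a withdrawal forgoes immediate selection, and an intrusion causes an invalid collision. In an idle round, any change of feedback is invalid and does not select the deviator. Finally, each query of `Sweep` is nonempty, and all its members are cleared or selected. ∎

**Lemma 6.** *At every call `Ask`$(Q)$, a refinement of $Q$ exists.*

*Proof.* At every call, $Q\subseteq O$ and $O\ne\emptyset$. Start with $P=Q$. Call an agent *served* if it lies in some $K\in\mathcal K$ with $|K\cap P|=1$. As long as possible, either remove an unserved agent from $P$, or add to $P$ an unserved agent of $O$ that lies in a member of $\mathcal K$ disjoint from $P$.

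An operation affects only configurations containing that agent, and none of them has exactly one member in $P$. So each feedback either stays the same or changes from a non-selection to a selection. This preserves (a).

Each addition increases the number of configurations giving a selection. Each removal shrinks $P$ without decreasing that number. The process therefore stops, and then (b) holds for the agents of $O$.

The final $P$ is nonempty, since otherwise any agent of $O$ could be added. Its members are served, so some configuration gives a selection. By (3), every agent of $R$ is served too. ∎

At L3, define for each $i\in G\cup R$ the configuration
$$K(i)=\begin{cases}B\cup\{\text{the name of }i\}&\text{if } i\in B,\\ B\cup\{i\}&\text{if } i\in R\setminus B.\end{cases}$$
Since $K(i)\setminus R=G$, it is compatible by (3). If $i$ is pending, the honest run on $K(i)$ selects $i$ in the query of L3 or in the next round.

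**Lemma 7.** *At every call of `Lottery`, each pending agent $i$ lies in some $K\in\mathcal K$ on which it is honestly selected within the next 4 rounds, and on which the first of these rounds gives a selection.*

*Proof.* Let $k\ge6$. If $O=\emptyset$, take $K(i)$. Otherwise choose $a$ with $i\in G_a$, or any $a$ if $i\in R$. Take the configuration $K(i)$ defined at L3 after L1 and L2 both return $e_a$. Its part outside $R$ is $G_a$, so it does produce these two feedbacks. Two further rounds suffice.

Let $k\le5$. The call follows a selection, so every configuration has at most four pending members. By Lemma 5, in each round we can choose a selection as the feedback while keeping a compatible set that contains $i$. Thus $i$ is selected within four rounds. ∎

**Lemma 8.** *A first deviation after the setup, or anywhere if there is no setup, has a worsening configuration.*

*Proof.* By Lemma 5, it remains to treat the queries of `Ask`, L1, L2 and L3. Let agent $i$ deviate in round $t$.

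*Intrusions.* For each of these queries, $\perp$ is followed by four idle rounds. It therefore suffices to find a compatible $K\ni i$ with exactly one member in the query, on which $i$ is honestly selected by round $t+4$.

- For `Ask`, criticality and (b) give a compatible set containing $i$ on which some $j\ne i$ is selected. Agent $i$ is still pending after the feedback $j$. Apply Lemma 7 to the ensuing call of `Lottery`.
- For L1, apply Lemma 7 directly.
- For L2 and L3, a pending agent outside the query lies in $G\cup R$. Take $K(i)$.

*Withdrawals.* For `Ask`, L1 and L3, some compatible set has $i$ alone in the query. This follows from (b), from the choice of the $e_a$, and from the set $K(i)$, respectively. Such a set is worsening.

For L2, criticality gives a compatible $K$ with $K\cap V=\{i\}$. By (3), we may assume that $K$ contains an id $z\in R\setminus B$ that is not a name. The honest run gives $\perp$, idles four times, and selects $i$ in round $t+5$ by property (a). The deviating run enters L3, whose query returns $z$ or $\perp$ in round $t+1$. It then idles through round $t+5$. So $K$ is worsening. ∎

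**Lemma 9.** *A first deviation during the setup has a worsening configuration.*

*Proof.* Idle rounds are covered by Lemma 5. Let $i$ be the deviator.

**Step S1.** Take $K\ni i$ with one member in $M$ and $k-1$ members in $W$. If $i\in M$, it forgoes immediate selection. If $i\in W$, the honest run selects it by round $|W|+1$, whereas the deviating run idles through that round.

**Step S2, at level $p$.** Let $L$ and $L'$ be the left and right children of the current node. Let $t_1$ be the last round of S2, which is the same in both runs.

*Case 1: $i\in L$ and there is no guard.* Take $i$ together with $k-1$ ids of $L'$. Then $i$ forgoes immediate selection.

*Case 2: $i\in L$ and there is a guard $g$.* Choose tokens $w_1\in W_1$ and $w_2\in W_2$ for $(p,\text{left})$, and let
$$K=\{g,w_1,w_2\}\cup D^*\cup\{i\}.$$
The honest search ends in the block of $i$, and both tokens match. The first lottery reaches L3 with $B=G^*$ and selects $i$ in round $t_1+5$.

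After the withdrawal, $\beta_p=\text{right}$. Agents $g,w_1,w_2$ prevent $i$ from being alone in any remaining query of the setup, and neither token matches. So $i$ is not selected by round $t_1+16$.

*Case 3: $i\notin L$.* Let $g$ be the guard if there is one, and otherwise an id in the leftmost block of $L$. Choose tokens $w_1\in W_1$ and $w_2\in W_2$ for $(p,\text{right})$, both different from $i$. Let $K_0$ consist of $g$, $i$, $w_1$, also $w_2$ unless $i\in W_2$, and enough further ids of $L'$ to reach size $k$. This set is compatible, and its honest feedback at level $p$ is $g$.

On any configuration with this honest feedback, the intrusion gives $\perp$ and $\beta_p=\text{left}$. All remaining queries of S2 then contain $g$. Indeed, if $g$ is not yet the guard, the search keeps moving left until it ends or $g$ is selected. So $i$ is not selected during S2.

If $i\in W_2$, the honest run on $K_0$ selects it in round $t_1+2$. In the deviating run, $W_1$ returns $w_1$ or $\perp$, and rounds $t_1+2,\dots,t_1+6$ are idle. So $K_0$ is worsening.

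If $i\notin W_2$, the honest run on $K_0$ ends the setup by round $t_1+7$, with $i$ pending. Lemma 7 gives a set $K\ni i$ with the same honest setup history on which $i$ is selected by round $t_1+11$. That history forces $K$ to contain a member of $W_1\setminus\{i\}$ and to satisfy $K\cap W_2=\{w_2\}$. In the deviating run on $K$, agent $i$ is therefore not alone in either query of S3. The second query returns $\perp$ or the non-matching token $w_2$, and nine idle rounds follow. So $i$ is not selected by round $t_1+11$.

**Step S3, at the query $W_c$ in round $t$.** If $i\in W_c$, take a compatible set containing $i$ and move its other members of $W_c$ into $R$. Then $i$ forgoes immediate selection.

Let $i\notin W_c$. Choose a compatible set containing $i$ whose only member of $W_c$ is a matching token. If $c=1$, require also that its only member of $W_2$ is $i$ or a matching token. Such a set exists because $k\ge6$: the history requires two agents in $M$ and, if $c=2$, at most two in $W_1$, while spare agents fit into $R$.

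On this set, either $i$ is selected in round $t+1$, or the setup ends by round $t+1$ with $i$ pending. In the second case apply Lemma 7. Either way, we obtain a configuration with exactly one member in $W_c$ on which $i$ is honestly selected by round $t+5$. The intrusion causes $\perp$ followed by at least five idle rounds, so this configuration is worsening. ∎

**Lemma 10.** *An honest run selects all active agents within $5T+O(k+\log n)$ rounds.*

*Proof.* If $n<5k+8d$, or if S1 calls `Sweep`, Lemma 5 gives $O(k+\log n)$ rounds. Otherwise the setup, if any, takes $O(k+\log n)$ rounds.

Consider the start of an iteration of line 2. For every $K\in\mathcal K$, the history $\sigma$ records the feedback on $K\setminus R$. So neither $K\setminus R$ nor $O$ contains an id cleared by $\sigma$. Since $|O|>k$, we can extend $K\setminus R$ to a $k$-set using ids not cleared by $\sigma$. This changes no feedback in $\sigma$, so $\sigma$ is an honest history of $A$ on a $k$-set.

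If $|\sigma|\ge T$, then $k$ different ids occur in $\sigma$. An id is appended to $\sigma$ only if it has already been selected in the real run, so nobody would be pending. Hence $|\sigma|<T$. At most $T$ iterations therefore extend $\sigma$, and each takes at most 5 rounds.

Every other iteration spends one round on a new selection and calls `Lottery`. Each call of `Lottery`, apart from the one in line 1, immediately follows a new selection. So there are at most $k+1$ calls. Each takes at most 11 rounds, not counting nested calls of `Lottery` or the final `Sweep`. That `Sweep` starts with at most $k+|R|\le5k$ pending agents. ∎

*Proof of Theorem 3.1.* By Lemmas 1, 8 and 9, every strategy either changes no revealing time of the deviator or has a worsening configuration. So the algorithm is an $(n,k)$-AE, and Lemma 10 bounds its time.

It remains to show that $k+\log n=O(\mathrm{OPT}(n,k))$. Clearly $\mathrm{OPT}\ge k$. Next, let an adversary maintain a set $S$, initially $[n]$. If a query contains at least half of $S$, it answers $\perp$ and keeps that part of $S$. Otherwise it answers $\emptyset$ and keeps the rest. After $\lfloor\log(n/k)\rfloor$ rounds we still have $|S|\ge k$, every $k$-subset of $S$ is compatible, and nobody has been selected. Thus $\mathrm{OPT}\ge\log(n/k)$, and
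$$k+\log n\le2k+\log(n/k)\le3\,\mathrm{OPT}.$$
Taking $A$ optimal completes the proof. ∎

## 6 Discussion and further directions

Selfish agents need not know $k$ to achieve revealing time $O(k\log(2n/k))$. Under direct revealing with known $k$, incentives cost only a constant factor. Theorem 3.1 does not determine $\mathrm{OPT}(n,k)$, but it transfers every upper bound on it to equilibria.

Theorem 3.1 has two limitations. First, unlike the algorithms of Section 4, `Sim_Lottery` works with the whole family of compatible sets and may need exponential local computation. Second, we have not proved it for deductive revealing. There, a forged collision in L1 could reveal the intruder at once through the known value of $k$, and idle rounds would not deter it. It remains open whether the price of stability is constant under that rule, and whether one universal equilibrium can be within a constant factor of optimal for every $k$.

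## References

[Cap79] J. Capetanakis. Tree algorithms for packet broadcast channels. *IEEE Transactions on Information Theory* 25(5), 1979.

[CCKK23] G. Chionas, B. S. Chlebus, D. R. Kowalski and P. Krysta. Adversarial contention resolution games. *IJCAI*, 2598–2606, 2023.

[CKK23] G. Chionas, D. R. Kowalski and P. Krysta. Combinatorial group testing with selfish agents. *NeurIPS*, 2023, including the supplementary full version.

[FMN07] A. Fiat, Y. Mansour and U. Nadav. Efficient contention resolution protocols for selfish agents. *SODA*, 2007.

[GW85] A. G. Greenberg and S. Winograd. A lower bound on the time needed in the worst case to resolve conflicts deterministically in multiple access channels. *Journal of the ACM* 32(3), 1985.

[Hay78] J. F. Hayes. An adaptive technique for local distribution. *IEEE Transactions on Communications* 26(8), 1978.

[KP04] D. R. Kowalski and A. Pelc. Time of deterministic broadcasting in radio networks with local knowledge. *SIAM Journal on Computing* 33(4), 2004.
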